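# Exact Marginal Screening for Survival Data with Randomly Renewed Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Marginal screening assumes that every active covariate has a visible marginal effect. We show that random variation of the covariates over time can make this assumption unnecessary. Let the hazard be any bounded function of time, the current covariates and baseline characteristics. Suppose that each covariate is redrawn at the observed points of its own Poisson process, with a rate common to all subjects and with draws that are independent given the baseline. Censoring may depend arbitrarily on observed and latent baseline characteristics, provided that a fixed fraction of censoring times reach the end of the study. We construct a marginal Gehan-type statistic that detects exactly those covariates whose current values affect the hazard, including those that act only through high-order interactions. A sample size of order $\iota\theta^{-3}\log(pn)$ suffices, where $p$ is the number of covariates, $n$ is the sample size, and $\iota$ and $\theta$ are a covariate's total effects on the hazard and the cumulative hazard. In the worst case, every marginal ranking needs order $\iota\theta^{-3}\log p$. Companion statistics are given for a Gaussian mixed model measured with error at visits, and for covariates with Gibbs dynamics and time-constant effects.

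**Key words:** Exact recovery; Gehan-type statistics; Heterogeneous censoring; Sure screening property; Survivor selection; Time-dependent covariates.

## 1 Introduction

Sure independence screening (Fan & Lv, 2008) reduces a very large set of covariates by examining them one at a time. Its theory requires a lower bound on the marginal utility of each active covariate. For fixed covariates some such condition is unavoidable, since a covariate that acts through an interaction can be independent of the response. Conversely, an inactive covariate is retained when it is sufficiently correlated with an active one.

The same limitations apply to marginal screening with censored outcomes; see Gorst-Rasmussen & Scheike (2013), Song et al. (2014) and, recently, Chen et al. (2026). Xu et al. (2020) used Gehan's statistic to allow covariate-dependent censoring. They verified the marginal signal condition in transformation models with monotone marginal effects and no interaction in the censoring hazard, and they noted that their method does not cover time-dependent covariates. Yang et al. (2021) seek marginally silent covariates by going beyond marginal association. Li et al. (2020) treat many time-dependent covariates by penalized fitting of a specified hazard model.

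We show that time dependence can remove both limitations. The covariates in our main result are redrawn at Poisson times, independently given baseline characteristics, and the hazard is a bounded function of time, their current values and the baseline. The resulting procedure has three properties.

First, it needs no marginal signal condition and no regression model. With $s$ active covariates and a hazard that is Lipschitz in time, its sample size is polynomial in $s$ and the inverse effect size, and logarithmic in $p$. Its cost is nearly linear in $np$. For fixed covariates the same task contains sparse noisy parity, for which all known algorithms take time $p^{\Omega(s)}$ (Blum et al., 1994; Gaitonde et al., 2024). Second, it excludes the inactive covariates, although they may be correlated with active ones and censoring may depend on the baseline in any way. Third, its sample size is optimal among marginal procedures in the worst case, apart from $\log(pn)$ in place of $\log p$.

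The mechanism is survivor selection (Vaupel et al., 1979). Those still at risk tend to carry covariate values that protect them. Which value protects may differ between subjects, so that the marginal effect vanishes. Redrawing the covariate discards the advantage whatever its direction. A recent change in an active covariate therefore predicts failure.

Several earlier ideas are related. Brinch (2007) used time-varying covariates to identify mixed hazard models with a multiplicative frailty. The case-crossover design (Maclure, 1991) examines a short window before each event. Trajectories are known to circumvent the parity barrier in learning theory (Bshouty et al., 2005; Arpe & Mossel, 2008; Gaitonde et al., 2024; Cornacchia et al., 2026). Those methods compare repeated labels or updates along a trajectory, whereas here each trajectory yields at most one failure and is not observed afterwards.

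Section 2 defines the procedure, and Section 3 proves that the required signal is present. Section 4 gives the recovery theorem and Section 5 the lower bounds. Section 6 treats other covariate processes, and Section 7 discusses the scope of the results. Proofs are in the Appendix.

## 2 Gehan-type Screening with Time-Dependent Covariates

Take the study period to be $[0,1]$. Let $Y$ be the survival time, $C$ the censoring time and $Z(t)=(Z_1(t),\dots,Z_p(t))^T$ the covariate process. Put $T=\min(C,1)$, $X=\min(Y,T)$ and $\Delta=I(Y\le T)$. For $n\ge2$ independent and identically distributed subjects we observe $X$, $\Delta$ and the covariates up to time $X$.

Let $U$ collect a subject's baseline characteristics, observed or latent. Given $U$ and the covariate paths,

$$\mathrm{pr}\{Y>t\mid U,Z(\cdot)\}=e^{-\Lambda(t)},\qquad \Lambda(t)=\int_0^t\lambda\{u,Z(u),U\}\,du. \tag{2.1}$$

We regard $C$ as a component of $U$. This permits any dependence of censoring on baseline covariates, and also informative censoring through shared frailties.

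Let $N_k$ count the times at which $Z_k$ is renewed, and let $\sigma_k$ be the first such time. As in Gehan (1965) and Xu et al. (2020), we compare each failing subject with the others at risk. The quantity compared is the number of recent renewals. For a window length $0<\delta\le1$, define

$$h_k(i,j)=\Delta_i\int I(\sigma_{ik}<u<X_i\le u+\delta)\,I(u\le X_j)\,\{dN_{ik}(u)-dN_{jk}(u)\},$$

$$\hat D_k(\delta)=\frac1{n(n-1)\delta}\sum_{i\ne j}h_k(i,j),\qquad D_k(\delta)=E\hat D_k(\delta). \tag{2.2}$$

The first renewal of the failing subject is left out, because the value it replaces may be related to censoring.

Fix $1\le x\le n$, and let $\mathcal G$ consist of those numbers $1,1/2,1/4,\dots$ that are at least $x/n$. The marginal utility and the selected set are

$$\hat R_k=\max_{\delta\in\mathcal G}\,(n\delta)^{1/2}\hat D_k(\delta),\qquad \hat{\mathcal M}_\gamma=\{k:\hat R_k>\gamma\}.$$

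The utility does not use the covariate values, so it is invariant under all one-to-one transformations of each covariate. Each $\hat D_k(\delta)$ is obtained by sorting the renewal and exit times. With bounded renewal rates, the expected total cost is $O(pn\log^2n)$.

## 3 Gehan Screening in a General Class of Hazard Models

We use the following conditions.

**Condition 1.** The vector $Z(0)$ is part of $U$. The $N_k$ are observed Poisson processes with constant rates $q_k\in[q_-,q_+]$, where $q_->0$, and are independent of each other and of $U$. At each point of $N_k$, and at no other time, $Z_k$ is replaced by a draw from a distribution $\nu_k(\cdot\mid U)$. Given $U$, all draws are independent of each other and of the Poisson processes.

**Condition 2.** The function $\lambda$ is measurable and $0\le\lambda\le K$.

**Condition 3.** $\mathrm{pr}(C\ge1)\ge\tau>0$.

Neither $q_k$ nor $\nu_k$ need be known. If $\nu_k$ is continuous, the renewals are simply the jumps of $Z_k$. A binary Markov covariate with known transition rates $q_{01}$ and $q_{10}$ is also covered: the analyst adds artificial renewals at rate $q_{10}$ in state 0 and at rate $q_{01}$ in state 1.

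The covariates may be correlated through $U$. For example, let $\Sigma$ be any positive definite matrix and $\epsilon>0$ its smallest eigenvalue. Draw subject means $\mu\sim N(0,\Sigma-\epsilon I)$, and draw the initial and renewed values of $Z_k$ from $N(\mu_k,\epsilon)$. Then $Z(t)\sim N(0,\Sigma)$ at every $t$.

Let $\mathcal W_k$ be the $\sigma$-field generated by $U$, $\sigma_k$, and the renewal times and draws of all other covariates. Define

$$\iota_k=E\int_0^T\mathrm{var}[\lambda\{t,Z(t),U\}\mid\mathcal W_k]\,dt,\qquad \theta_k=E\,\mathrm{var}\{\Lambda(T)\mid\mathcal W_k\}.$$

These are total effects in the sense of Homma & Saltelli (1996). They hold all other covariates fixed, and so include every interaction involving $Z_k$. The active set is

$$\mathcal M_*=\{k:\iota_k>0\}.$$

Thus $k$ is active when two independent draws of its current value can give different hazards during follow-up.

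**Proposition 1.** *Under Conditions 1–3, the following hold for every $k$ and $0<\delta\le1$.*

*(i) We have $\theta_k\le\iota_k\le K^2$, and $\theta_k>0$ if and only if $k\in\mathcal M_*$.*

*(ii) If $k\notin\mathcal M_*$, then $D_k(\delta)=0$.*

*(iii) In all cases,*
$$D_k(\delta)\ge q_k\left(\tfrac12\tau e^{-3K}\theta_k-e^K\delta\,\iota_k\right). \tag{3.1}$$

Inequality (3.1) is the central fact. Its left side is estimated from one covariate, while its right side measures the importance of that covariate given all the others. The effect may change sign over time, across subjects and with the other covariates.

The next result bounds $\theta_k$ by the instantaneous effect in sparse models.

**Proposition 2.** *Assume Conditions 1 and 2. Suppose that $\lambda(t,z,U)$ depends on at most $s$ coordinates of $z$ and is $K$-Lipschitz in $t$. Then $\theta_k\ge c\,\iota_k^3/s^2$, where $c>0$ depends only on $K$, $q_-$ and $q_+$.*

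## 4 Sure Screening Property and Exact Recovery

Our main result is as follows.

**Theorem 1.** *Assume Conditions 1–3. Let $c_1=\max\{3,K(e^{4q_+}-1)\}$ and $\gamma=(12c_1x)^{1/2}$. There is a constant $c_2$, depending only on $K,\tau,q_-,q_+$, such that*

$$\{k\in\mathcal M_*:\ n\theta_k^3\ge c_2\,\iota_k\,x\}\ \subset\ \hat{\mathcal M}_\gamma\ \subset\ \mathcal M_*$$

*with probability at least $1-2p(1+\log_2n)e^{-x}$.*

Take $x=2\log(pn)$, assumed to be at most $n$. Then $\hat{\mathcal M}_\gamma=\mathcal M_*$ with probability tending to one whenever

$$n\ge 2c_2\log(pn)\max_{k\in\mathcal M_*}\iota_k/\theta_k^3. \tag{4.1}$$

No eigenvalue condition is involved. Suppose that $\theta_k\ge cn^{-\alpha}$ and $\iota_k=O(\theta_k)$ uniformly on $\mathcal M_*$, with $\alpha<1/2$. Then (4.1) allows $\log p=o(n^{1-2\alpha})$, the range that Xu et al. (2020) obtain for fixed covariates under their marginal signal condition. In the setting of Proposition 2, a sample size of order $s^6\log(pn)/\min_{k\in\mathcal M_*}\iota_k^8$ always suffices.

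The theorem also has a consequence when censoring depends on the current covariates. Suppose that censoring before time 1 has a bounded hazard $\lambda^C\{t,Z(t),U\}$ and is independent of $Y$ given $U$ and the paths. Then $\min(Y,C)$ has hazard $\lambda+\lambda^C$ and is censored only at time 1. With $\Delta$ replaced by $I(X<1)$, Theorem 1 recovers the active set of $\lambda+\lambda^C$. That set may contain covariates that act only on censoring. It omits a covariate that acts on survival only if the two effects cancel exactly, although near cancellation raises the sample size.

## 5 Limits of Marginal Screening

Let all initial values and draws be independent standard normal variables, let $q_k=1$ and $C=1$, and take

$$\lambda\{t,Z(t),U\}=1+\varepsilon\prod_{k\in S}\mathrm{sign}\,Z_k(t),\qquad |S|=s\ge2,\quad 0<\varepsilon\le\tfrac12. \tag{5.1}$$

Here $\mathcal M_*=S$. For $k\in S$ we have $\iota_k=\varepsilon^2/e$ and

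$$\theta_k=2\varepsilon^2\iint_{0<u<t<1}(1-e^{-u})e^{-s(t-u)}\,du\,dt\asymp\varepsilon^2/s .$$

Hence (4.1) asks for a sample size of order $s^3\varepsilon^{-4}\log(pn)$.

A *marginal ranking* orders the covariates by scores, with ties broken by index. The $k$th score may be any function of the outcomes and the $n$ paths of $Z_k$. In this section the paths may even be observed on all of $[0,1]$.

**Theorem 2.** *Consider model (5.1), and put $\eta=c_3n\varepsilon^4/s^3$, where $c_3$ is an absolute constant.*

*(i) For every marginal ranking and every $d$, there is a set $S$ of size $s$ for which*
$$\mathrm{pr}(\text{the top } d \text{ covariates contain } S)\le\{d\,e^\eta/(p-s+1)\}^{1/2}.$$

*(ii) Let $P$ be the law of the data when $S$ is uniformly distributed. Under $Q$, let the outcomes have the same law but be independent of the covariates. Let $F$ be a sum of $Q$-square-integrable functions, each depending on the outcomes and at most $s/2$ covariates. Then*
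$$(E_PF-E_QF)^2\le\{\exp(s^2e^\eta/p)-1\}\,\mathrm{var}_Q(F).$$

Suppose that $s\le p^{1/5}$ and $n\le s^3\varepsilon^{-4}\log p/(2c_3)$. By (i), a marginal ranking must keep at least order $p^{1/2}$ covariates to screen surely. Since $s$ and $\varepsilon$ vary separately, the factor $\iota_k/\theta_k^3$ in (4.1) cannot be improved in order. By (ii), sums of statistics that use up to $s/2$ covariates at a time have a vanishing standardized mean difference between $P$ and $Q$. Part (ii) is a bound in the low coordinate degree framework (Kunisky, 2024), and it does not cover all algorithms.

Both the variation in time and the absence of exact cancellation are needed.

**Proposition 3.** *Modify (5.1) in either of two ways: freeze the covariates at $Z(0)$, or add conditionally independent censoring with hazard $1-\varepsilon\prod_{k\in S}\mathrm{sign}\,Z_k(t)$. Then $(X,\Delta)$ is independent of the paths of every set of covariates that does not contain all of $S$.*

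## 6 Other Covariate Processes

### 6.1 A general equivalence

At the population level, the phenomenon does not depend on Poisson renewals. Let $\zeta$ be a right-continuous covariate process with values in $\mathcal E\subset\mathbb R$. Let $W$ contain $U$ and everything else that affects the hazard, which we write as $\lambda\{t,\zeta(t),W\}$.

**Theorem 3.** *Suppose that $\zeta$ is independent of $W$, and that $\lambda$ is bounded and continuous in its second argument. Suppose also that*
$$\mathrm{pr}\Big[\int_0^1\min\{1,|\zeta(t)-\omega(t)|\}\,dt<\epsilon\Big]>0$$
*for every $\epsilon>0$ and every $\mathcal E$-valued step function $\omega$. Then $(X,\Delta)$ is independent of $\zeta$ if and only if, almost surely, $\lambda(t,\cdot,W)$ is constant for almost every $t<T$.*

For such a covariate, marginal independence is equivalent to inactivity. The support condition holds for Brownian motion, Ornstein–Uhlenbeck processes and irreducible finite Markov chains.

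### 6.2 A mixed model measured at visits

Consider a longitudinal model of the type studied by Taylor et al. (1994),

$$Z(t)=Z(0)+tV+\Sigma^{1/2}\mathbb B(t).$$

The intercepts $Z(0)$ and slopes $V$ are arbitrary components of $U$, and $\mathbb B$ is a standard Brownian motion independent of $U$. At visits $t_j=j/m$, $j=0,\dots,m$, we record $Z^\circ_j=Z(t_j)+e_j$. The errors $e_j\sim N(0,\Sigma_e)$ are independent of each other and of everything else.

Let $\kappa(u,v)=\min(u,v)-uv$. For a vector $\beta$ and $1\le j,l\le m-1$, put

$$I_j=m\beta^T(2Z^\circ_j-Z^\circ_{j-1}-Z^\circ_{j+1}),\qquad L=I(X=1)\sum_{|j-l|\ge3}\kappa(t_j,t_l)I_jI_l .$$

With $a(t)=\beta^T\Sigma\nabla_z\lambda\{t,Z(t),U\}$, define

$$\iota(\beta)=E\Big\{I(X=1)\int_0^1a^2\Big\},\qquad \theta(\beta)=E\Big\{I(X=1)\iint\kappa(u,v)a(u)a(v)\,du\,dv\Big\}.$$

**Theorem 4.** *Suppose that $\lambda$ is bounded and continuously differentiable in $z$, with bounded gradient. Then $\theta(\beta)>0$ if and only if $\iota(\beta)>0$, and*
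$$|EL-\theta(\beta)|\le4\iota(\beta)/m .$$
*If $\beta^T(\Sigma+\Sigma_e)\beta\le1$ and $1\le x\le n$, the sample mean of $L$ is within $180m^3(x/n)^{1/2}$ of $EL$ with probability at least $1-2e^{-x}$.*

If $\Sigma$ is known and nonsingular, take $\beta$ proportional to the $k$th column of $\Sigma^{-1}$. Then $a$ is proportional to $\partial\lambda/\partial z_k$. So $EL=0$ for an inactive covariate. For large $m$, $EL>0$ for every covariate that affects the hazard among subjects followed to the end. If $\Sigma$ is diagonal, the statistic uses only the measurements of $Z_k$.

### 6.3 Interacting covariates

Finally, let the covariates drive one another. In this subsection $U$ does not contain $Z(0)$. Given $U$, let $Z(0)$ have an arbitrary unknown law $\Pi$. Independently of $Z(0)$ and of each other, let the $N_k$ be Poisson with subject-specific rates $q_k(U)\in(0,q_+]$. At each point of $N_k$, redraw $Z_k$ from its conditional law under $\Pi$ given the other coordinates. These are the Gibbs dynamics. Define

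$$H_k=\{N_k(X)-N_k(X/2)\}-N_k(X/2),$$

the number of renewals in the second half of follow-up minus the number in the first half.

**Theorem 5.** *Suppose that $C>0$ and $\lambda=\lambda_0(t,U)+r(z,U)$, with both terms nonnegative and bounded. Write $\Lambda_0(t)=\int_0^t\lambda_0(v,U)\,dv$ and $u_t(z)=E[\exp\{-\int_0^tr(Z(v),U)\,dv\}\mid Z(0)=z,U]$. Then*

$$EH_k=2E\int_0^{T/2}q_k(U)\,e^{-\Lambda_0(2t)}\,\mathrm{var}[u_t\{Z(0)\}\mid Z_{-k}(0),U]\,dt, \tag{6.1}$$

*and $\sum_kEH_k\le1$. Moreover, $EH_k=0$ if and only if, for every $t$, $\mathrm{pr}\{Y>t\mid Z(0),U\}$ is almost surely a function of $Z_{-k}(0)$ and $U$. For $1\le x\le n$, the sample mean of $H_k$ is within $6e^{q_+}(x/n)^{1/2}$ of $EH_k$ with probability at least $1-2e^{-x}$.*

This count therefore identifies the active set in its usual sense, through the survival function given the baseline covariates and $U$. That set can include covariates that act by driving others.

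## 7 Remarks

The results concern effects of current covariate values. In Theorem 1, a covariate that acts only through its baseline value is part of the nuisance $U$ and is not selected. The theorem therefore complements screening for fixed covariates. Lagged and cumulative effects are not covered.

The assumptions on the dynamics matter. If frail subjects renew more often, statistic (2.2) may select inactive covariates. Theorem 5 permits such rates and permits interacting dynamics, but it requires time-constant effects and censoring that depends on $Z(0)$ only through $U$.

The signal is of second order in the effect size, so large cohorts are likely to be needed. We have not optimized the constants or carried out a numerical study, and we make no optimality claim for Theorems 4 and 5.

## Appendix: Proofs

We use the Mecke equation (Last & Penrose, 2017, Theorem 4.1). If $N$ is a Poisson process with $\sigma$-finite intensity measure $\mu$ and $f\ge0$ is measurable, then $E\int f(u,N)\,N(du)=\int Ef(u,N^u)\,\mu(du)$, where $N^u$ is $N$ with a point added at $u$.

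**Lemma A1.** *Let $h$ be a function of one or two independent observations, with $E(e^{|h|}-1)\le v$. Let $\hat h$ be its average over the sample, or over ordered pairs of distinct subjects. For $0<x\le nv/3$,*
$$\mathrm{pr}\{|\hat h-Eh|>(12vx/n)^{1/2}\}\le2e^{-x}.$$

*Proof.* For $|t|\le1$ we have $e^{th}\le1+th+t^2(e^{|h|}-1)$, so $Ee^{t(h-Eh)}\le e^{t^2v}$. As in Hoeffding (1963), $\hat h$ is an average over permutations of means of $n'=\lfloor n/2\rfloor\ge n/3$ independent copies of $h$. Jensen's inequality gives $Ee^{tn'(\hat h-Eh)}\le e^{n't^2v}$. Apply Markov's inequality with $t=\pm\{x/(n'v)\}^{1/2}$. □

*Proof of Proposition 1.* Drop the subscript $k$, and write $E^*$ for expectation given $\mathcal W$. Put

$$B(t)=\lambda\{t,Z(t),U\}-E^*\lambda\{t,Z(t),U\},\qquad A(t)=\int_0^tB,\qquad \bar\Lambda=E^*\Lambda,\qquad J=\int_0^TE^*B^2 .$$

Then $\Lambda=\bar\Lambda+A$, $|B|\le K$, and $B=0$ before $\sigma$. Also $\iota=EJ$ and $\theta=EA(T)^2$. The event $\sigma\ge T$ contributes nothing below, so all conditional calculations are on $\sigma<T$.

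For part (i), the first inequality is Cauchy–Schwarz and the second follows from $|B|\le K$. Let $b(t)\in L^2\{\nu(\cdot\mid U)\}$ be the hazard at time $t$, regarded as a function of its $k$th coordinate and centered under $\nu$. It is $\mathcal W$-measurable. Let $\sigma<u<t$. With probability $e^{-q(t-u)}$ there is no renewal between $u$ and $t$. Otherwise the values of $Z_k$ at these times are independent draws. Hence

$$E^*B(u)B(t)=e^{-q(t-u)}\langle b(u),b(t)\rangle .$$

Put $\rho(t)=\int_\sigma^te^{-q(t-u)}b(u)\,du$, so that $b=\rho'+q\rho$ almost everywhere. Then

$$E^*A(T)^2=2\int_\sigma^T\langle b,\rho\rangle=\|\rho(T)\|^2+2q\int_\sigma^T\|\rho\|^2. \tag{A1}$$

If $\theta=0$, then $\rho=0$ and hence $b=0$ almost everywhere on $(\sigma,T)$, so $\iota=0$. This proves (i).

For parts (ii) and (iii), we first derive an exact formula for $D(\delta)$. Write $v=v(u)=\min(u+\delta,T)$ and $y(u)=\mathrm{pr}(X\ge u)$. For the failing subject,
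$$\Delta I(\sigma<u<X\le u+\delta)=I(\sigma<u<Y\le v).$$
Apply the Mecke equation to the renewals of each subject, marked by their draws, conditionally on $U$ and the other covariates. Adding a renewal at $u$ changes neither the event $\sigma<u$ nor the probability of being at risk at $u$. Let $\Lambda^u$ be the cumulative hazard after this addition. The term in $dN_i$ has mean

$$qE\int_\sigma^Ty(u)\{e^{-\Lambda(u)}-e^{-\Lambda^u(v)}\}\,du.$$

The term in $dN_j$ has the same mean with $\Lambda$ in place of $\Lambda^u$.

Given $\mathcal W$, and for $u>\sigma$, the added renewal leaves the law of the path after $u$ unchanged and makes it independent of the path before $u$. Thus $E^*e^{-\Lambda^u(v)}=e^{-\bar\Lambda(v)}\phi(u)\psi(u)$, where

$$\phi(t)=E^*e^{-A(t)},\qquad \psi(u)=E^*e^{-\{A(v)-A(u)\}}.$$

With $w(u)=y(u)e^{-\bar\Lambda(v)}$, we obtain

$$\delta D(\delta)=qE\int_\sigma^Tw(u)\{\phi(v)-\phi(u)\psi(u)\}\,du. \tag{A2}$$

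If $\iota=0$, then $\phi=\psi=1$, which proves (ii).

For (iii), note that every $\xi$ with $E^*\xi=0$ and $|\xi|\le K$ satisfies

$$\tfrac12e^{-K}E^*\xi^2\le E^*e^{-\xi}-1\le\tfrac12e^KE^*\xi^2. \tag{A3}$$

We have $w(u)\phi(u)\le E^*e^{-\Lambda(u)}\le1$. By (A3) and Cauchy–Schwarz, $\psi(u)-1\le\frac12e^K\delta\int_u^vE^*B^2$. Replacing $\psi$ by 1 therefore increases the integral in (A2) by at most $\frac12e^K\delta^2J$.

Let $\Phi=\phi-1$. It is nonnegative by (A3), and we set $\Phi(t)=0$ for all $t\le\sigma$. The definition of $w$ extends to $(\sigma-\delta,T]$, where $w$ is nonincreasing and at most 1. For $\sigma-\delta<u<\sigma$, (A3) gives $\Phi(v)\le\frac12e^K\delta J$. Extending the integral to these $u$ adds at most another $\frac12e^K\delta^2J$. A change of variable now gives

$$\begin{aligned}\int_{\sigma-\delta}^Tw(u)\{\Phi(v)-\Phi(u)\}\,du
&=\int_\sigma^T\{w(t-\delta)-w(t)\}\Phi(t)\,dt+\Phi(T)\int_{T-\delta}^Tw\\
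&\ge\delta\,w(T)\Phi(T).\end{aligned}$$

Finally, $w(T)\ge y(1)e^{-K}\ge\tau e^{-2K}$ and $\Phi(T)\ge\frac12e^{-K}E^*A(T)^2$. Taking expectations in (A2) proves (3.1). □

*Proof of Proposition 2.* Keep the preceding notation, assume $\iota>0$, and let $0<h\le1$. For $\sigma<t<T-h$, put

$$\bar b(t)=\frac1h\int_t^{t+h}b=\frac1h\Big\{\rho(t+h)-\rho(t)+q\int_t^{t+h}\rho\Big\}.$$

By Minkowski's inequality and (A1),
$$E\int_\sigma^{T-h}\|\bar b\|^2\le(2/h+q)^2\,\theta/(2q),$$
where an integral over an empty interval is zero.

We always have $\|b(t')-b(t)\|\le K$. If $|t'-t|\le h$ and none of the $s$ covariates is renewed in between, the bound improves to $Kh$. Hence $E\int_\sigma^{T-h}\|b-\bar b\|^2\le K^2(h^2+sq_+h)$. The last interval of length $h$ contributes at most $K^2h$ to $\iota$. It follows that

$$\iota\le c'(sh+\theta/h^2)$$

for some $c'\ge K^2$ depending only on $K,q_-,q_+$. Taking $h=\iota/(2c's)$ gives $\theta\ge\iota^3/(8c'^3s^2)$. □

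*Proof of Theorem 1.* Let $M(t)$ be the number of points of $N_{1k}+N_{2k}$ in $[t-\delta,t)$. It is Poisson with mean at most $2q_+\delta$, and $|h_k(1,2)|\le\Delta_1M(X_1)$. Given the baselines and paths of both subjects, $Y_1$ has density at most $K$ on $[0,1]$. Therefore

$$E(e^{|h_k|}-1)\le K\int_0^1E(e^{M(t)}-1)\,dt\le K(e^{4q_+\delta}-1)\le c_1\delta .$$

Lemma A1 applies to each $\delta\in\mathcal G$, because $n\delta\ge x$ and $c_1\ge3$. Since $|\mathcal G|\le1+\log_2n$, with the stated probability

$$(n\delta)^{1/2}|\hat D_k(\delta)-D_k(\delta)|\le\gamma\quad\text{for all }k\text{ and all }\delta\in\mathcal G .$$

On this event, Proposition 1(ii) gives $\hat{\mathcal M}_\gamma\subset\mathcal M_*$.

Now let $k\in\mathcal M_*$ satisfy $n\theta_k^3\ge c_2\iota_kx$. Put $c_0=\tau e^{-3K}/2$ and $\delta_0=c_0\theta_k/(2e^K\iota_k)\le1$. Choose a power $\delta$ of $1/2$ in $(\delta_0/2,\delta_0]$. By (3.1), $D_k(\delta)\ge q_-c_0\theta_k/2$. Using $\theta_k\le K^2$, we get

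$$n\delta\ge\frac{c_0c_2x}{4e^KK^4},\qquad n\delta D_k(\delta)^2\ge\frac{q_-^2c_0^3c_2x}{16e^K}.$$

For large enough $c_2$, the first bound gives $\delta\in\mathcal G$ and the second exceeds $4\gamma^2$. Hence $\hat R_k>\gamma$. □

**Lemma A2.** *In model (5.1), let $A\subset S$ have size $j\le s/2$. Let $\mathcal L_A$ be the likelihood ratio, with respect to $Q$, of the $n$ outcomes and the paths of the covariates in $A$. Then $E_Q\mathcal L_A^2\le e^{j\eta}$, with $c_3=1152$.*

*Proof.* Consider one subject. Let $\omega(t)$ and $W(t)$ be the products of the signs over $A$ and over $S\setminus A$. They are independent stationary symmetric two-state chains. Their flip rates are $j/2$ and $a/2$, where $a=s-j\ge s/2\ge1$.

Given the paths in $A$, the hazard of $Y$ is $1+\varepsilon g(t)$, where $g(t)=\omega(t)E\{W(t)\mid Y>t,\omega\}$. The probabilities $\pi_\pm(t)=\mathrm{pr}\{W(t)=\pm1,Y>t\mid\omega\}$ satisfy
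$$\pi_\pm'=\tfrac a2(\pi_\mp-\pi_\pm)-(1\pm\varepsilon\omega)\pi_\pm .$$
It follows that $g(0)=0$, that $g$ changes sign at each flip of $\omega$, and that between flips

$$g'=-ag-\varepsilon(1-g^2).$$

In particular, $|g|\le\varepsilon/a$.

Let $g_0$ be the solution with no flips, and put $g_1=g-g_0$. Before the first flip, $g_1=0$. Just after any flip, $|g_1|\le2\varepsilon/a$. Between flips, $g_1'=-\{a-\varepsilon(g+g_0)\}g_1$, and the factor in braces is at least $a/2$. Each flip thus contributes at most $4\varepsilon^2/a^3$ to $\int g_1^2$. The expected number of flips is $j/2$, so

$$\varepsilon^2E\int_0^1g_1^2\le16j\varepsilon^4/s^3 .$$

Let $f_\omega$ and $f_0$ be the densities of $X$ under the hazards $1+\varepsilon g$ and $1+\varepsilon g_0$, with respect to Lebesgue measure on $[0,1)$ plus a unit mass at 1. Both hazards lie in $[1/2,3/2]$, so $f_\omega\ge1/9$. For $t<1$,
$$|f_\omega(t)-f_0(t)|\le\varepsilon|g_1(t)|+\tfrac32\varepsilon\int|g_1|,$$
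and the masses at 1 differ by at most $\varepsilon\int|g_1|$. Hence $\int(f_\omega-f_0)^2\le8\varepsilon^2\int g_1^2$. The $\chi^2$ divergence for one subject is therefore

$$\chi^2=\int\frac{\mathrm{var}(f_\omega)}{Ef_\omega}\le9E\int(f_\omega-f_0)^2\le1152\,j\varepsilon^4/s^3 .$$

The claim follows from $E_Q\mathcal L_A^2=(1+\chi^2)^n$. □

*Proof of Theorem 2.* For (i), fix a set $S'$ of size $s-1$. For $k\notin S'$, let $\mathcal A_k$ be the event that $k$ is among the top $d$ of the covariates outside $S'$. Then $\sum_kQ(\mathcal A_k)\le d$, so some $k$ has $Q(\mathcal A_k)\le d/(p-s+1)$.

Take $S=S'\cup\{k\}$. The outcomes and the paths outside $S'$ determine $\mathcal A_k$ and have likelihood ratio $\mathcal L_{\{k\}}$. By Cauchy–Schwarz and Lemma A2, $\mathrm{pr}(\mathcal A_k)^2\le e^\eta Q(\mathcal A_k)$. The event in (i) implies $\mathcal A_k$.

For (ii), use the orthogonal Hoeffding decomposition under $Q$ with respect to the $p$ covariates, conditionally on the outcomes. For fixed $S$, the component of the full likelihood ratio indexed by $A$ is

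$$\sum_{A'\subset A}(-1)^{|A|-|A'|}\mathcal L_{A'\cap S}.$$

It vanishes unless $A\subset S$. In that case it is a function $\ell_A$ that does not otherwise depend on $S$, with $\ell_\emptyset=1$ and $E_Q\ell_A^2\le E_Q\mathcal L_A^2$. The component of $dP/dQ$ is thus $\mathrm{pr}(A\subset S)\ell_A$, and $\mathrm{pr}(A\subset S)\le(s/p)^{|A|}$.

The function $F$ has no component with $|A|>s/2$. By Cauchy–Schwarz and Lemma A2,

$$(E_PF-E_QF)^2\le\mathrm{var}_Q(F)\sum_{1\le j\le s/2}\binom pj(s/p)^{2j}e^{j\eta}.$$

The sum is at most $\exp(s^2e^\eta/p)-1$. □

*Proof of Proposition 3.* At any fixed time, the product of the signs over $S$ is a fair sign, independent of any set of paths that omits a member of $S$. This settles the frozen case. In the second case, $\min(Y,C)$ is exponential with rate 2 and is independent of all paths. Given the paths and $X=t<1$, the probability that $\Delta=1$ is $\{1+\varepsilon\prod_{k\in S}\mathrm{sign}\,Z_k(t)\}/2$. Averaging over the omitted path gives $1/2$. □

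*Proof of Theorem 3.* If the hazard does not depend on $\zeta$ before $T$, the conditional law of $(X,\Delta)$ given $(\zeta,W)$ depends only on $W$. This gives independence.

Conversely, assume independence. For $t<1$, let

$$S_t(\omega)=E\Big[I(T>t)\exp\Big\{-\int_0^t\lambda(u,\omega(u),W)\,du\Big\}\Big].$$

Then $S_t(\zeta)=\mathrm{pr}(X>t\mid\zeta)$ is almost surely constant. By dominated convergence, $S_t$ is continuous for convergence in measure. The support condition then shows that $S_t$ takes the same value at every step function.

Fix $z,z'\in\mathcal E$, and put $\Lambda_z=\int_0^t\lambda(u,z,W)\,du$. Let $\omega_m$ alternate between $z$ and $z'$ on intervals of length $1/m$. For every $W$, the cumulative hazard along $\omega_m$ tends to $(\Lambda_z+\Lambda_{z'})/2$. Hence

$$E\{I(T>t)(e^{-\Lambda_z/2}-e^{-\Lambda_{z'}/2})^2\}=S_t(z)+S_t(z')-2\lim_mS_t(\omega_m)=0 .$$

Apply this for all rational $t$ and all $z,z'$ in a countable dense subset of $\mathcal E$. Extend to all $t<T$ by continuity, differentiate in $t$, and use the continuity of $\lambda$ in $z$. □

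*Proof of Theorem 4.* The integral $\iint\kappa(u,v)a(u)a(v)\,du\,dv$ is the variance of $\int_0^ta$ when $t$ is uniform on $[0,1]$. It vanishes exactly when $a=0$ almost everywhere. This proves the first assertion.

Let $\chi_j(t)=(1-m|t-t_j|)_+$ and $a_j=\int\chi_ja$. Second differences remove the intercept and slope. So $I_j$ is the sum of $I_j^0=\int\chi_j'\beta^T\Sigma^{1/2}d\mathbb B$ and a measurement error. For $|j-l|\ge3$ the errors in $I_j$ and $I_l$ are independent and centered, so they do not contribute to $EL$.

Put $F=I(C\ge1)e^{-\Lambda(1)}$. Let $F(\alpha,\alpha')$ be its value when $Z$ is shifted by $(\alpha\chi_j+\alpha'\chi_l)\Sigma\beta$. The two tent functions have disjoint supports, and the Cameron–Martin formula gives

$$EF(\alpha,\alpha')=E\big[F\exp\{\alpha I_j^0+\alpha'I_l^0-\tfrac12(\alpha^2+\alpha'^2)\mathrm{var}(I_j^0)\}\big].$$

Disjointness also makes $F(\alpha,\alpha')$ a product of a function of $\alpha$ and a function of $\alpha'$. Taking the mixed derivative at zero gives $E(FI_j^0I_l^0)=E(Fa_ja_l)$. Thus

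$$EL=E\Big\{F\sum_{|j-l|\ge3}\kappa(t_j,t_l)a_ja_l\Big\}.$$

The sum over all $j,l$ equals $\iint\kappa_m(u,v)a(u)a(v)\,du\,dv$, where $\kappa_m$ is the bilinear interpolant of $\kappa$ and $|\kappa_m-\kappa|\le2/m$. Since $0\le\kappa\le1/4$ and $a_j^2\le m^{-1}\int\chi_ja^2$, the terms with $|j-l|\le2$ total at most $5(4m)^{-1}\int a^2$ in absolute value. Hence $|EL-\theta(\beta)|\le4\iota(\beta)/m$.

For the deviation bound, define the $I_j$ from the complete paths, and let $G$ be the sum appearing in $L$, so that $|L|\le|G|$. The centered Gaussian vector $(I_j)$ has a covariance matrix with five nonzero diagonals and variances at most $6m^2$. Its operator norm is therefore at most $30m^2$, and $EG=0$. The coefficient matrix of $G$ has Frobenius norm at most $m/4$.

Thus $G=\sum_id_i(\xi_i^2-1)$ with independent standard normal $\xi_i$ and $(\sum d_i^2)^{1/2}\le30m^3/4$. Since $Ee^{t(\xi_i^2-1)}\le e^{2t^2}$ for $|t|\le1/4$, we get $E\exp\{|G|/(30m^3)\}\le2e^{1/8}\le4$. Apply Lemma A1 to $L/(30m^3)$ with $v=3$. □

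*Proof of Theorem 5.* Condition on $U$ and work in $L^2(\Pi)$. Let $P_k$ be conditional expectation given $z_{-k}$, which is an orthogonal projection. The operator $\mathcal K=\sum_kq_k(P_k-I)-r$ is bounded and self-adjoint, and $u_t=e^{t\mathcal K}1$ by the Feynman–Kac formula. Therefore

$$\mathrm{pr}(Y\ge2t\mid U)=e^{-\Lambda_0(2t)}\langle1,e^{2t\mathcal K}1\rangle=e^{-\Lambda_0(2t)}\|u_t\|^2 .$$

With a renewal of $Z_k$ added at time $t$, this probability becomes

$$e^{-\Lambda_0(2t)}\langle1,e^{t\mathcal K}P_ke^{t\mathcal K}1\rangle=e^{-\Lambda_0(2t)}\|P_ku_t\|^2 .$$

Now $N_k(X)=\int I(X\ge t)\,dN_k(t)$ and $N_k(X/2)=\int I(X\ge2t)\,dN_k(t)$. The Mecke equation, with a change of variable in the first case, gives

$$E\{N_k(X)\mid U\}=2q_k\int_0^{T/2}e^{-\Lambda_0(2t)}\|u_t\|^2dt,$$

$$E\{N_k(X/2)\mid U\}=q_k\int_0^{T/2}e^{-\Lambda_0(2t)}\|P_ku_t\|^2dt .$$

Since $\|u_t\|^2-\|P_ku_t\|^2=\|(I-P_k)u_t\|^2$, identity (6.1) follows. Next,

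$$2\sum_kq_k\|(I-P_k)u_t\|^2\le-2\langle\mathcal Ku_t,u_t\rangle=-\frac d{dt}\|u_t\|^2 .$$

Integrating and using $\|u_0\|=1$ gives $\sum_kEH_k\le1$.

If $EH_k=0$, then for almost every $U$ the analytic function $t\mapsto(I-P_k)u_t$ vanishes on $(0,T/2)$, and hence everywhere. The converse is immediate from (6.1). As $\mathrm{pr}\{Y>t\mid Z(0),U\}=e^{-\Lambda_0(t)}u_t\{Z(0)\}$, this proves the characterization. Finally, $|H_k|\le N_k(1)$, so Lemma A1 applies with $v=3e^{2q_+}$. □
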